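\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\train}{\cD_{\mathrm{train}}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}

\title{Optimal Noise for Membership Inference Privacy}
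\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on sensitive data can reveal which records it was trained on. Membership inference privacy (MIP) limits the accuracy of any such attack to $1/2+\eta$. Izzo, Yoon, Arik and Zou showed that an algorithm with output in $\R^d$ and $M$-th central moment at most $\sigma^M$, in any norm, can be made $\eta$-MIP by adding noise of size $d\sigma(7.5/\eta)^{1+2/M}$. We show that the optimal size is $\Theta(\kappa\sigma/\eta)$ for every norm and every $M\ge1$, where $\kappa^2$ is a Dirichlet eigenvalue of the unit ball. More precisely, if the membership of one record shifts the mean output by at most $\tau\le\sigma$, the optimal size is $\Theta(\kappa(\tau/\eta+\sigma/\eta^{1/\min\{M,2\}}))$. We also solve the problem when the output covariance is known. If its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, the optimal Euclidean error is of order
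\[
\frac1\eta\Big(\sum_i\lambda_i\Big)^{1/2}+\frac1{\sqrt\eta}\sum_i\sqrt{\frac{\lambda_i}{1+\log i}},
\]
which improves polynomially on the error $\eta^{-1}\sum_i\sqrt{\lambda_i}$ obtained from PAC privacy. All implied constants are universal. The lower bounds hold for $\eta\le1/10$ and apply to every randomized post-processing of the output, additive or not.
\end{abstract}

\section{Introduction}
Machine learning is routinely applied to medical, financial and other personal records, and a released model may disclose whether a given record was used to build it \citep{shokri}. The standard defense is to perturb the model before release. Since every perturbation costs accuracy, one wants to know the smallest perturbation that provably suffices.

\citet{izzo} formalized protection against this attack as membership inference privacy (MIP). Their main result is that, for MIP, noise can be calibrated to the typical fluctuations of the output $\theta\in\R^d$, whereas differential privacy (DP) calls for its worst-case sensitivity. Specifically, let $\|\cdot\|$ be any norm and suppose that $\E\|\theta-\E\theta\|^M\le\sigma^M$. They prove that $\theta+X$ is $\eta$-MIP when
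\begin{equation}\label{eq:izzo}
X\text{ has density}\propto e^{-\|x\|/(c\sigma)},\qquad c=(7.5/\eta)^{1+2/M}.
\end{equation}
This noise has size $\E\|X\|=dc\sigma$. The best general calibration we know of comes from PAC privacy \citep{xiao,sridhar,zhu}. Given the covariance $\Sigma$ of $\theta$, it certifies $\eta$-MIP with Gaussian noise of Euclidean size about $\tr(\Sigma^{1/2})/(2\eta)$.

Here we show that neither calibration is optimal, and we find the optimum in both settings. Our results are the following.
\begin{itemize}
\item For the noise in \eqref{eq:izzo}, the best constant is exactly $c=1/\log\frac1{1-2\eta}\le\frac1{2\eta}$, for every $M\ge1$ (Proposition~\ref{prop:constant}).
\item For every norm, we construct bounded noise that is optimal up to a universal constant (Theorem~\ref{thm:norm}). The factor $d$ becomes a spectral constant $\kappa$, of order $d^{\max\{1/2,1/p\}}$ for $\ell_p$. For $M\ge2$, only the mean shift caused by one record is charged at the rate $1/\eta$. The remaining fluctuation is charged at the rate $1/\sqrt\eta$.
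\item For every covariance matrix, we give Gaussian noise that is optimal up to a universal constant (Theorem~\ref{thm:cov}). For $\Sigma=I$, its error is smaller than that of PAC calibration by a factor of order $\min\{\sqrt d,\sqrt{\log(ed)/\eta}\}$.
\item We prove the matching lower bounds against all wrappers, including biased ones and those whose noise depends on the output.
\end{itemize}

\section{Related Work}
\paragraph{Calibrating Noise to Variance}
\citet{feldman} calibrate noise to variance in adaptive data analysis. The closest work to ours, apart from \citet{izzo}, is PAC privacy \citep{xiao}, which controls every inference task through the mutual information between the data and the release. Noise with law $\cN(0,\frac{\tr\Sigma^{1/2}}{2\beta}\Sigma^{1/2})$ keeps this information below $\beta$, and this gives $\eta$-MIP for
\begin{equation}\label{eq:beta}
\beta=(\tfrac12+\eta)\log(1+2\eta)+(\tfrac12-\eta)\log(1-2\eta)=2\eta^2+O(\eta^4).
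\end{equation}
In particular, the upper bound $O(\sqrt d\,\sigma/\eta)$ for the Euclidean norm and $M\ge2$ follows from their work. Later papers make the calibration more efficient \citep{sridhar}, allow adaptive composition \citep{zhu}, and optimize non-Gaussian noise for a given instance under an information budget \citep{zhang}. We explain in Section~\ref{sec:noise} why a mutual information budget cannot give our rates.

\paragraph{Optimal Noise in DP}
The density in \eqref{eq:izzo} is that of the $K$-norm mechanism \citep{hardt}. \citet{geng} find the optimal scalar noise under a total variation constraint and a sensitivity bound. \citet{nikolov} study the optimality of Gaussian noise for unbiased mean estimation, and \citet{dagan} show that bounded noise can beat Gaussian noise in $\ell_\infty$. \citet{farokhi} choose bounded noise by minimizing Fisher information, as we do. These works do not treat moment assumptions on the output.

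\paragraph{Smooth Densities on Convex Bodies}
\citet{naor} relates random partitions of a normed space to isoperimetry and Dirichlet eigenvalues, and finds the same order $d^{\max\{1/2,1/p\}}$ for the separation modulus of $\ell_p$. Densities on convex bodies with small directional variation or Fisher information also appear in discrepancy theory \citep{guo,akbas}. In particular, \citet{guo} use the product of squared cosines that we use for $\ell_p$.

Our proofs borrow several known techniques. These are moment matching for mixtures \citep[see][]{wu}, the truncated second moment method \citep{ingster}, and Hunt--Stein averaging over translations. The fact that three convolutions turn bounded variation into finite Fisher information is due to \citet{bobkov} in one dimension. We prove the directional version that we need using the argument of \citet{glaeser}.

\section{Membership Inference Privacy for Wrappers}
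This section sets up the optimization problem. In the main text we mostly give proof sketches. Appendix~\ref{sec:proofs} contains the full proofs.

\subsection{Notation}
The dataset $\cD$ has an even number $n\ge2$ of records, and $\train$ is a uniformly random subset of size $n/2$. A possibly randomized algorithm $\cA$ outputs $\theta=\cA(\train)\in\R^d$. For a target $\bx^*\in\cD$, put $s=1$ if $\bx^*\in\train$ and $s=-1$ otherwise. Then $\E s=0$, and $\E[s\theta]=\E[\theta\mid\bx^*\in\train]-\E\theta$ is the \emph{mean shift} of $\bx^*$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a general norm on $\R^d$, with closed unit ball $K$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the $L^1$ and $L^2$ norms of functions. For a signed measure, $\|\mu\|_1=|\mu|(\R^d)$. Finally, $\partial_v=\langle v,\nabla\rangle$, and $T_v$ is translation of measures by $v$. Additive noise is always independent of $(\train,\theta)$.

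Let $P_+$ and $P_-$ be the laws of a release $\hat\theta$ given $s=1$ and $s=-1$. The best attacker guesses $s$ with probability $\frac12+\Adv(\hat\theta)$, where
\[
\Adv(\hat\theta)=\tfrac14\|P_+-P_-\|_1 .
\]
Following \citet{izzo}, the release is \emph{$\eta$-MIP} if $\Adv(\hat\theta)\le\eta$ for every $\bx^*\in\cD$. Throughout, $0<\eta<1/2$.

\subsection{Theoretical Motivation}
We first determine how far \eqref{eq:izzo} can be improved without changing the shape of the noise.

\begin{prop}\label{prop:constant}
Let $M\ge1$ and $\E\|\theta-\E\theta\|^M\le\sigma^M$. If $X$ has density proportional to $e^{-\|x\|/(c\sigma)}$ with $c=1/\log\frac1{1-2\eta}$, then $\theta+X$ is $\eta$-MIP. For each $M$ and $\eta$, the statement fails for every smaller $c$, already when $d=1$.
\end{prop}
\begin{proof}[Proof sketch]
Shifting $X$ by $v$ changes the probability of any event by at most $1-e^{-\|v\|/(2c\sigma)}$. Average this over a coupling of the two conditional laws of $\theta$. Equality holds for $\theta=\sigma s$.
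\end{proof}

In the extremal example, a single record causes all the variability of $\theta$. For other algorithms much of the variability is unrelated to the target, and its effect on $P_+-P_-$ cancels to first order.

\begin{lem}\label{lem:taylor}
Let $X$ have a density $f$ in the Sobolev space $W^{2,1}(\R^d)$, and let $\xi=\theta-\E\theta$. Then
\[
\Adv(\theta+X)\le\tfrac12\|\partial_{\E[s\theta]}f\|_1+\E\min\big\{\|\partial_\xi f\|_1,\ \tfrac14\|\partial_\xi^2f\|_1\big\}.
\]
\end{lem}
\begin{proof}
We have $\Adv(\theta+X)=\frac12\|\E[sf(\cdot-\xi)]\|_1$. Write $f(\cdot-v)=f-\partial_vf+r_v$. The bound $\|f(\cdot-v)-f\|_1\le\|\partial_vf\|_1$ gives $\|r_v\|_1\le2\|\partial_vf\|_1$. Taylor's formula $r_v=\int_0^1(1-t)\,\partial_v^2f(\cdot-tv)\,dt$ gives $\|r_v\|_1\le\frac12\|\partial_v^2f\|_1$. Since $\E s=0$, we have $\E[sf(\cdot-\xi)]=-\partial_{\E[s\theta]}f+\E[sr_\xi]$, and the triangle inequality concludes.
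\end{proof}

Noise of scale $b$ makes the first term decay like $1/b$ and the second like $1/b^2$. We therefore track the mean shift and the central moment separately.

\subsection{Minimax Definition}
\begin{defn}[Optimal error]\label{def:err}
A \emph{wrapper} is a Markov kernel $W$ from $\R^d$ to $\R^d$. Its error is $\sup_{x\in\R^d}\E\|W(x)-x\|$. For a class $\cC$ of algorithms on $\cD$, let $\Err(\cC,\eta)$ be the infimum of the errors of wrappers such that $W(\cA(\train))$ is $\eta$-MIP for all $\cA\in\cC$. We consider two classes.
\begin{itemize}
\item For $M\ge1$, $\sigma>0$ and $0\le\tau\le\sigma$, the class $\cC_M(\sigma,\tau)$ consists of the algorithms with $\E\|\theta-\E\theta\|^M\le\sigma^M$ and $\|\E[s\theta]\|\le\tau$ for every target.
\item For $\Sigma\succ0$, the class $\cC(\Sigma)$ consists of the algorithms with $\Cov(\theta)\preceq\Sigma$. For this class, error is measured in the Euclidean norm.
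\end{itemize}
\end{defn}

Since $\|\E[s\theta]\|\le\E\|\theta-\E\theta\|$, the class $\cC_M(\sigma,\sigma)$ is exactly the one treated by \citet{izzo}. The class $\cC(\Sigma)$ is the setting of PAC calibration. Both classes contain all constant algorithms, so the error of a wrapper is its worst expected error over the class.

A wrapper sees only $\theta$ and the parameters of the class. Some such restriction is needed, because a mechanism with access to all of $\cD$ and $\cA$ could release $\E\theta$, which is formally $0$-MIP.

\subsection{Relation to Dirichlet Eigenvalues}
The norm will enter our bounds through a single number. Let $\cH$ be the set of $\psi\in H^1(\R^d)$ that vanish almost everywhere outside $K$ and satisfy $\|\psi\|_2=1$. For a matrix $\Gamma\succeq0$, the bottom of the Dirichlet spectrum of $-\operatorname{div}(\Gamma\nabla)$ on $K$ is
\[
\Lambda(K;\Gamma)=\inf_{\psi\in\cH}\int\langle\Gamma\nabla\psi,\nabla\psi\rangle .
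\]

\begin{defn}[Spectral constant]
Let $\mathcal G=\operatorname{conv}\{vv^\top:v\in K\}$. The \emph{spectral constant} of the norm is $\kappa=\sup_{\Gamma\in\mathcal G}\Lambda(K;\Gamma)^{1/2}$.
\end{defn}

\begin{prop}\label{prop:kappa}
The spectral constant has the following properties.
\begin{enumerate}
\item[(i)] $\kappa=\min_{\psi\in\cH}\max_{v\in K}\|\partial_v\psi\|_2$, and $\kappa$ is unchanged by invertible linear maps of $K$.
\item[(ii)] $\sqrt d/2\le\kappa\le d+1$ for every norm.
\item[(iii)] For $\ell_p$ with $1\le p\le\infty$, we have $\frac14d^{\max\{1/2,1/p\}}\le\kappa\le\frac\pi2d^{\max\{1/2,1/p\}}$.
\end{enumerate}
\end{prop}
\begin{proof}[Proof sketch]
Part (i) follows from the convexity of Fisher information and the minimax theorem. The upper bounds use explicit test functions. The lower bounds use John's theorem and one-dimensional marginals.
\end{proof}

\section{Guaranteeing MIP with Optimal Noise}\label{sec:noise}
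Our first main theorem determines the optimal error under a moment bound in an arbitrary norm.

\begin{thm}\label{thm:norm}
Let $\|\cdot\|$ be any norm on $\R^d$, let $M\ge1$, and put $m=\min\{M,2\}$.
\begin{enumerate}
\item[(a)] Let $\psi\in\cH$ satisfy $\max_{v\in K}\|\partial_v\psi\|_2\le k$. (One can take $k=\kappa$.) Draw $Z_1,Z_2$ independently from the density $\psi^2$, and set
\[
X=k\Big(\frac\tau\eta+\frac{2\sigma}{m\,\eta^{1/m}}\Big)(Z_1+Z_2).
\]
Then $\theta+X$ is $\eta$-MIP for every algorithm in $\cC_M(\sigma,\tau)$, and $\|X\|\le4k(\tau/\eta+\sigma/\eta^{1/m})$ almost surely.
\item[(b)] There is a universal constant $c_0>0$ such that, for all $\eta\le1/10$,
\[
c_0\,\kappa\Big(\frac\tau\eta+\frac\sigma{\eta^{1/m}}\Big)\le\Err(\cC_M(\sigma,\tau),\eta)\le4\kappa\Big(\frac\tau\eta+\frac\sigma{\eta^{1/m}}\Big).
\]
\end{enumerate}
\end{thm}
\begin{proof}[Proof sketch]
Each of the two summands of $X$ absorbs one derivative in Lemma~\ref{lem:taylor}, which gives (a). For (b), averaging over translations turns any wrapper into additive noise. Testing on algorithms with at most three output values shows that this noise is almost invariant under all shifts in a ball.

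The main step is to pass from finite shifts to derivatives without losing a factor that depends on $d$. We do so by summing independent copies of the noise at geometrically decreasing scales. A threefold convolution then has bounded Fisher information in every direction, and a cutoff produces a test function for $\kappa$.
\end{proof}

With $\tau=\sigma$, the hypothesis is that of \citet{izzo}, and the error drops from $d\sigma(7.5/\eta)^{1+2/M}$ to the optimal $\Theta(\kappa\sigma/\eta)$. For $\ell_\infty$ this is $\Theta(\sqrt d\,\sigma/\eta)$, while PAC calibration gives order $\sqrt{d\log d}\,\sigma/\eta$ when $\Sigma=\sigma^2I$. For the weighted norms of \citet{izzo}, the noise can be sampled one coordinate at a time.

\begin{cor}\label{cor:coord}
Let $M\ge2$ and $\sigma_i^M\ge\E|\theta_i-\E\theta_i|^M$ with $\sigma_i>0$. Let $\tau\le1$ bound all mean shifts in the norm $\|x\|=(\frac1d\sum_i|x_i/\sigma_i|^M)^{1/M}$. (The value $\tau=1$ is always valid.) Draw $U_i,U_i'$ independently from the density $\cos^2(\pi u/2)$ on $[-1,1]$, and put
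\[
X_i=\frac\pi2\sqrt d\,\sigma_i\Big(\frac\tau\eta+\frac1{\sqrt\eta}\Big)(U_i+U_i').
\]
Then $\theta+X$ is $\eta$-MIP.
\end{cor}
\begin{proof}
We have $\E\|\theta-\E\theta\|^M\le1$, and $K$ contains the box $\prod_i[-\sigma_i,\sigma_i]$. Take $\psi\propto\prod_i\cos(\pi x_i/(2\sigma_i))$ on this box. Then $\|\partial_v\psi\|_2=\frac\pi2(\sum_iv_i^2/\sigma_i^2)^{1/2}\le\frac\pi2\sqrt d\,\|v\|$, and Theorem~\ref{thm:norm}(a) applies.
\end{proof}

The corresponding corollary and Algorithm~1 in the November 2022 version of \citet{izzo} use noise whose norm does not grow with $d$, which may seem to contradict our lower bound. That corollary fails in high dimension. It draws the radius from a Laplace law of scale $c=(6.16/\eta)^{1+2/M}$, whereas the radius under \eqref{eq:izzo} has a Gamma law of shape $d$. For a counterexample, take $M=2$, $\sigma_i=1$ and $\theta=s(1,\dots,1)$. Their noise is then $rU$, with $\E r^2=2c^2$ and $U$ uniform on the sphere of radius $\sqrt d$. The average of its coordinates has variance $2c^2/d$. Hence the sign of the average released coordinate equals $s$ with probability at least $1-2c^2/d$. The guarantee \eqref{eq:izzo} itself is valid, by Proposition~\ref{prop:constant}.

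Our second main theorem determines the optimal error when the covariance is known.

\begin{thm}\label{thm:cov}
Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and corresponding orthonormal eigenvectors $e_1,\dots,e_d$. Put $\ell_i=1+\log i$ and $\Phi=\sum_i\sqrt{\lambda_i/\ell_i}$.
\begin{enumerate}
\item[(a)] Let $X\sim\cN(0,\sum_i\gamma_i^2e_ie_i^\top)$, where
\[
\gamma_i^2=\frac{\lambda_i}{\eta^2}+\frac{12\,\Phi}{\eta}\sqrt{\frac{\lambda_i}{\ell_i}} .
\]
Then $\theta+X$ is $\eta$-MIP for every algorithm in $\cC(\Sigma)$, and $\E|X|^2=\tr\Sigma/\eta^2+12\Phi^2/\eta$.
\item[(b)] For all $\eta\le1/10$,
\[
\frac1{338}\Big(\frac{\sqrt{\tr\Sigma}}\eta+\frac\Phi{\sqrt\eta}\Big)\le\Err(\cC(\Sigma),\eta)\le\sqrt{12}\,\Big(\frac{\sqrt{\tr\Sigma}}\eta+\frac\Phi{\sqrt\eta}\Big).
\]
\end{enumerate}
\end{thm}
\begin{proof}[Proof sketch]
For (a), rescale so that the noise is standard Gaussian, and let $\xi$ be the centered output. Discard the rare event that $\sum_i\xi_i^2/\ell_i>1/4$. A second moment calculation then reduces the claim to a tail bound for the inner product of two independent copies of $\xi$.

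For (b), the first term comes from shifts along single eigenvectors. The second comes from an algorithm that, when the target is present, outputs with probability $8\eta$ a spike in one dyadic block of eigenvectors. In a suitably rotated basis of a block of dimension $N$, the spike is visible once it exceeds the typical noise coordinate by a factor of order $\sqrt{\log N}$.
\end{proof}

The logarithmic saving in Theorem~\ref{thm:cov} comes with the constant $12$. The next variant gives up the logarithm in exchange for small constants, and is preferable in realistic dimensions. Algorithm~\ref{alg} uses whichever of the two has the smaller total variance.

\begin{cor}\label{cor:gauss}
If $\Cov(\theta)\preceq\Sigma$ and $X\sim\cN(0,S)$ with $S=\frac2{\pi\eta^2}\Sigma+\frac{\tr\Sigma^{1/2}}{2\eta}\Sigma^{1/2}$, then $\theta+X$ is $\eta$-MIP.
\end{cor}
\begin{proof}
The density $f$ of $X$ satisfies $\|\partial_vf\|_1=\sqrt{2/\pi}\,|S^{-1/2}v|$ and $\|\partial_v^2f\|_1=\frac4{\sqrt{2\pi e}}|S^{-1/2}v|^2\le|S^{-1/2}v|^2$. Lemma~\ref{lem:taylor} therefore gives
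\[
\Adv(\theta+X)\le\frac1{\sqrt{2\pi}}\big|S^{-1/2}\E[s\theta]\big|+\frac14\tr(S^{-1}\Sigma).
\]
By Cauchy--Schwarz, $\langle u,\E[s\theta]\rangle^2\le u^\top\Sigma u$ for all $u$, so $|\Sigma^{-1/2}\E[s\theta]|\le1$. Since $S$ dominates each of its two summands, each of the two terms above is at most $\eta/2$.
\end{proof}

\begin{algorithm}[ht]
\caption{MIP from a covariance bound}\label{alg}
\begin{algorithmic}
\Require Dataset $\cD$, algorithm $\cA$, level $\eta$, and a bound $\Sigma\succeq\Cov(\theta)$ fixed before the split
\State $S_1\gets$ the noise covariance of Theorem~\ref{thm:cov}(a)
\State $S_2\gets$ the noise covariance of Corollary~\ref{cor:gauss}
\State $S\gets$ whichever of $S_1,S_2$ has the smaller trace
\State Draw a uniformly random half $\train$ of $\cD$, and draw $X\sim\cN(0,S)$
\State \Return $\cA(\train)+X$
\end{algorithmic}
\end{algorithm}

\paragraph{When Does This Improve Over PAC Calibration?}
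Both $\sqrt{\tr\Sigma}$ and $\Phi$ are at most $\tr\Sigma^{1/2}$, so our error never exceeds the PAC error by more than a constant factor. It is much smaller when $\eta$ is small and the variance is spread over many directions. For $\Sigma=I$, the errors of \eqref{eq:izzo} with $M=2$, of PAC calibration, and of Theorem~\ref{thm:cov} are respectively of order
\[
\frac{d^{3/2}}{\eta^2},\qquad\frac d\eta,\qquad\frac{\sqrt d}\eta+\frac d{\sqrt{\eta\log(ed)}} .
\]
A sharper estimate of the mutual information $I(\theta;\theta+X)$ cannot close this gap, and neither can non-Gaussian noise. Indeed, let $\theta\sim\cN(0,\Sigma)$ and let $X$ be any independent noise with covariance $S\succ0$. Gaussian noise minimizes the information for a Gaussian input \citep{diggavi}, so
\[
I(\theta;\theta+X)\ge\tfrac12\log\det(I+S^{-1}\Sigma)\ge\tfrac12\log\big(1+\tr(S^{-1}\Sigma)\big).
\]
By Cauchy--Schwarz, $(\tr\Sigma^{1/2})^2\le\tr S\cdot\tr(S^{-1}\Sigma)$. The budget \eqref{eq:beta} thus forces $\E|X|^2\ge(\tr\Sigma^{1/2})^2/(e^{2\beta}-1)$, which is the PAC rate.

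\section{Numerical Comparison}
Table~\ref{tab} evaluates three calibrations for $\Sigma=I$. The entries come from closed formulas and involve no simulation. For \citet{izzo} we use the Euclidean norm, $M=2$, $\sigma=\sqrt d$ and their improved constant $6.16$. The root mean square noise per coordinate is then $(6.16/\eta)^2\sqrt{d(d+1)}$. For PAC calibration it is $\sqrt{d/(2\beta)}$ with $\beta$ as in \eqref{eq:beta}, and for Corollary~\ref{cor:gauss} it is $\sqrt{2/(\pi\eta^2)+d/(2\eta)}$. At $d=1000$ and $\eta=0.01$, our noise variance is about $44$ times smaller than that of PAC calibration.

\begin{table}[ht]
\centering
\begin{tabular}{rlrrr}
\toprule
$d$ & $\eta$ & \citet{izzo} & PAC calibration & Corollary~\ref{cor:gauss}\\
\midrule
10 & 0.1 & $4.0\times10^4$ & 15.8 & 10.7\\
10 & 0.01 & $4.0\times10^6$ & 158 & 82.9\\
1000 & 0.1 & $3.8\times10^6$ & 158 & 71.2\\
1000 & 0.01 & $3.8\times10^8$ & 1581 & 237\\
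1000 & 0.001 & $3.8\times10^{10}$ & 15811 & 1066\\
\bottomrule
\end{tabular}
\caption{Root mean square noise per coordinate used to certify $\eta$-MIP when $\Sigma=I$.}\label{tab}
\end{table}

\section{Discussion}
We have determined, up to universal constants, the error needed to guarantee MIP from a moment bound in any norm and from any covariance bound. When the output has a finite variance, the cost has two parts. Hiding the mean shift of one record costs order $1/\eta$, and hiding the remaining fluctuation costs order $1/\sqrt\eta$. A bound on a moment beyond the second does not change these orders.

\paragraph{Limitations}
The lower bounds are minimax statements for $\eta\le1/10$, and we have not optimized their constants. A mechanism that knows more about a particular algorithm may use less noise. The parameters $\sigma$, $\tau$ and $\Sigma$ must be valid bounds that do not depend on the realized split, and we do not analyze their estimation. Finally, MIP concerns one release and an attacker who has no side information about the split. Mutual information and DP protect against more, and our savings rely on this difference.

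\paragraph{Future Work}
It would be useful to know whether the $1/\sqrt\eta$ rate survives adaptive composition in the model of \citet{zhu}, and whether a near-optimal $\psi^2$ can be sampled efficiently for an arbitrary norm. The recent reverse Faber--Krahn inequality of \citet{colbrook} may help to evaluate $\kappa$ for further families of norms.

\newpage
\appendix
\section{Deferred Proofs}\label{sec:proofs}
The proofs follow the order of the main text, and each auxiliary lemma appears just before it is needed. We freely use $\|\mu*\mu'\|_1\le\|\mu\|_1\|\mu'\|_1$, as well as the following fact about a real random variable $\zeta$:
\begin{equation}\label{eq:fact}
\|\law(\zeta+t)-\law(\zeta)\|_1\le L|t|\ \text{ for all }t\quad\Longrightarrow\quad\E|\zeta|\ge\frac1{2L}.
\end{equation}
To see this, note that the distribution function of $\zeta$ is $L/2$-Lipschitz. Hence $\P(|\zeta|>t)\ge1-Lt$, and we integrate over $0\le t\le1/L$.

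\begin{proof}[\textbf{Proof of Proposition~\ref{prop:constant}}]
Fix $v\in\R^d$ and a Borel set $B$. Put $u=\|v\|/(c\sigma)$ and $h(t)=\P(X+tv\in B)$. The densities of $X+tv$ and $X+t'v$ have ratio at most $e^{u|t-t'|}$. So, unless $h$ is identically $0$ or $1$, both $\log h$ and $\log(1-h)$ are $u$-Lipschitz. This gives $|h'|\le u\min\{h,1-h\}$ almost everywhere.

The standard Laplace distribution function $F$ satisfies $F'=\min\{F,1-F\}$. Therefore $F^{-1}\circ h$ is $u$-Lipschitz, and
\[
|h(1)-h(0)|\le\sup_x\big(F(x+u)-F(x)\big)=1-e^{-u/2}.
\]
Let $\theta_+,\theta_-$ be independent, with the laws of $\theta$ given $s=1$ and $s=-1$. Then
\[
\E\|\theta_+-\theta_-\|\le\E\|\theta_+-\E\theta\|+\E\|\theta_--\E\theta\|=2\,\E\|\theta-\E\theta\|\le2\sigma .
\]
Conditioning on $\theta_\pm$ and applying Jensen's inequality, we get
\[
2\Adv(\theta+X)\le\E\big[1-e^{-\|\theta_+-\theta_-\|/(2c\sigma)}\big]\le1-e^{-1/c}=2\eta .
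\]
For sharpness, let $d=1$ and $\theta=\sigma s$ for a fixed target. For any $c$, guessing the sign of the release succeeds with probability $\frac12+\frac12(1-e^{-1/c})$. This is strictly decreasing in $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:kappa}}]
(i) Put $J(\psi)=\int\nabla\psi\nabla\psi^\top$. Let $\mathcal J$ be the set of symmetric matrices $J$ with $J\succeq J(\psi)$ for some $\psi\in\cH$. If $\psi_0,\psi_1\in\cH$ and $0\le t\le1$, then $\psi=(t\psi_0^2+(1-t)\psi_1^2)^{1/2}$ lies in $\cH$, and $|\partial_v\psi|^2\le t|\partial_v\psi_0|^2+(1-t)|\partial_v\psi_1|^2$ almost everywhere. Thus $\mathcal J$ is convex.

The minimax theorem \citep{sion} allows the infimum and supremum of a bilinear function over two convex sets to be exchanged when one of the sets is compact. As $\mathcal G$ is compact and convex,
\[
\inf_{\psi\in\cH}\max_{v\in K}\|\partial_v\psi\|_2^2=\inf_{J\in\mathcal J}\sup_{\Gamma\in\mathcal G}\tr(\Gamma J)=\sup_{\Gamma\in\mathcal G}\inf_{J\in\mathcal J}\tr(\Gamma J)=\kappa^2 .
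\]
A minimizing sequence on the left is bounded in $H^1$ and supported in $K$. By Rellich's theorem, a subsequence converges weakly in $H^1$ and strongly in $L^2$. The limit lies in $\cH$ and attains the infimum, by weak lower semicontinuity. Linear invariance follows by a change of variables.

(ii) John's theorem \citep[Theorem~3.1, applied to the polar body]{ball} states that, after a linear map, $K$ lies in the Euclidean unit ball and $I=\sum_jc_ju_ju_j^\top$ for some unit vectors $u_j\in K$ and weights $c_j>0$. Taking traces gives $\sum_jc_j=d$, so $I/d\in\mathcal G$. For $\psi\in\cH$, integration by parts gives $d=-2\int\psi\langle x,\nabla\psi\rangle\le2\|\nabla\psi\|_2$. Hence $\kappa^2\ge\Lambda(K;I/d)\ge d/4$.

For the upper bound, take $\chi(x)=(1-\|x\|)_+$. For $v\in K$ we have $\|\partial_v\chi\|_2^2\le\operatorname{vol}(K)$, while $\|\chi\|_2^2=2\operatorname{vol}(K)/((d+1)(d+2))$. So $\kappa^2\le(d+1)(d+2)/2\le(d+1)^2$.

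(iii) The $\ell_p$ ball contains $[-a,a]^d$ with $a=d^{-1/p}$. Take $\psi\propto\prod_i\cos(\pi x_i/(2a))$ on this cube. Its partial derivatives are orthogonal in $L^2$, so $\|\partial_v\psi\|_2=\frac\pi{2a}|v|$. Since $|v|\le d^{\max\{0,1/2-1/p\}}$ on $K$, the upper bound follows.

Conversely, let $\psi$ attain the minimum in (i), and let $Z$ have density $\psi^2$. Each partial derivative of $\psi^2$ has $L^1$ norm at most $2\kappa$, by Cauchy--Schwarz. So \eqref{eq:fact} gives $\E|Z_i|\ge1/(4\kappa)$. As $\sum_i|Z_i|\le d^{1-1/p}$, we obtain $\kappa\ge d^{1/p}/4$. Combining this with (ii) gives the lower bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:norm}(a)}]
Put $b=\tau/(2\eta)+\sigma/(m\eta^{1/m})$, so that $X=2kb(Z_1+Z_2)$. The bound on $\|X\|$ follows from $Z_1,Z_2\in K$. By Cauchy--Schwarz, $\|\partial_v(\psi^2)\|_1\le2k\|v\|$. Thus the density $g$ of $2kbZ_1$ satisfies $\|\partial_vg\|_1\le\|v\|/b$. The density of $X$ is $f=g*g\in W^{2,1}$, and
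\[
\|\partial_vf\|_1\le\|v\|/b,\qquad\|\partial_v^2f\|_1=\|\partial_vg*\partial_vg\|_1\le\|v\|^2/b^2 .
\]
For $u\ge0$ and $1\le m\le2$, we have
\[
\min\{u,u^2/4\}\le u^{2-m}(u^2/4)^{m-1}=4^{1-m}u^m\le(u/m)^m .
\]
The last step uses $m\log m\le(m-1)\log4$, which holds by convexity since there is equality at $m=1$ and $m=2$.

Now $\E\|\theta-\E\theta\|^m\le\sigma^m$. With $t=\tau/(2\eta b)\in[0,1]$, Lemma~\ref{lem:taylor} yields
\[
\Adv(\theta+X)\le\frac\tau{2b}+\Big(\frac\sigma{mb}\Big)^m=\eta t+\eta(1-t)^m\le\eta.\qedhere
\]
\end{proof}

Both lower bounds use algorithms of the following form. Fix a record $\bx_1$ and finitely supported probability measures $P,Q$ on $\R^d$. The algorithm draws its output from $P$ if $\bx_1\in\train$, and from $Q$ otherwise. Its output has law $(P+Q)/2$. The mean shift of $\bx_1$ is half the difference of the means of $P$ and $Q$, and the mean shift of any other record is $-1/(n-1)$ times that vector. We call $(P,Q)$ \emph{admissible} for a class if this algorithm belongs to the class.

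\begin{lem}[Reduction to additive noise]\label{lem:additive}
Let $\cC$ be either class in Definition~\ref{def:err}. Suppose that a wrapper of error $R<\infty$ makes every algorithm in $\cC$ $\eta$-MIP. Then there is a probability measure $\nu$ with $\int\|x\|\,d\nu\le R$ such that $\|(P-Q)*\nu\|_1\le4\eta$ for every admissible pair $(P,Q)$.
\end{lem}
\begin{proof}
Let $N_y$ be the law of $W(y)-y$. Let $U_L$ be uniform on $[-L,L]^d$, and put $\nu_L=\E N_{U_L}$. Since $\int\|x\|\,d\nu_L\le R$, these measures are tight. Along some sequence $L\to\infty$, they converge weakly to a probability measure $\nu$ with $\int\|x\|\,d\nu\le R$.

Let $(P,Q)$ be admissible, and put $a_x=P(\{x\})-Q(\{x\})$. The pair $(T_uP,T_uQ)$ is admissible for every $u$, so $\|\sum_xa_xT_{x+u}N_{x+u}\|_1\le4\eta$. Translating by $-u$ and averaging over $u=U_L$ gives
\[
\Big\|\sum_xa_xT_x\,\E N_{x+U_L}\Big\|_1\le4\eta .
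\]
For each fixed $x$, we have $\|\E N_{x+U_L}-\nu_L\|_1\le\|\law(x+U_L)-\law(U_L)\|_1\to0$. The sum over $x$ is finite, so $\limsup_L\|(P-Q)*\nu_L\|_1\le4\eta$. The claim follows because $\|\cdot\|_1$ is lower semicontinuous under weak convergence.
\end{proof}

\begin{lem}[From finite shifts to derivatives]\label{lem:scales}
Let $h>0$ and $0<\varepsilon\le1/2$. Suppose that $X\sim\nu$ has $\E\|X\|<\infty$, and that $\|T_v\nu-\nu\|_1\le\varepsilon$ whenever $\|v\|\le h$. Then there is a random vector $Y\sim\omega$ with $\E\|Y\|\le4\E\|X\|$ and
\[
\|T_w\omega-\omega\|_1\le\frac{3\varepsilon}h\|w\|\qquad\text{for all }w\in\R^d .
\]
\end{lem}
\begin{proof}
Let $q=3/4$, and let $X_0,X_1,\dots$ be independent copies of $X$. The series $Y=\sum_{j\ge0}q^jX_j$ converges absolutely almost surely, and $\E\|Y\|\le4\E\|X\|$. Write $\nu_j$ for the law of $q^jX_j$ and $\omega_j$ for the law of $\sum_{i\ge j}q^iX_i$. Then $\omega=\omega_0$ and $\omega_j=\nu_j*\omega_{j+1}$.

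Fix $v$ with $\|v\|=h$. Split $\nu_j=\alpha_j+\beta_j$, where
\[
\alpha_j=\int_0^1T_{tq^jv}\,\nu_j\,dt .
\]
By scaling, $\|T_{tq^jv}\nu_j-\nu_j\|_1\le\varepsilon$ for $0\le t\le1$, so $\|\beta_j\|_1\le\varepsilon$. In the sense of distributions, $\partial_v\alpha_j=q^{-j}(\nu_j-T_{q^jv}\nu_j)$. Hence $\|T_{tv}\alpha_j-\alpha_j\|_1\le|t|q^{-j}\varepsilon$ for all real $t$.

Substituting the splittings one after another gives, for every $N$,
\[
\omega=\sum_{j=0}^{N-1}\beta_0*\dots*\beta_{j-1}*\alpha_j*\omega_{j+1}\;+\;\beta_0*\dots*\beta_{N-1}*\omega_N .
\]
In the $j$-th term we let the translation act on $\alpha_j$. This gives
\[
\|T_{tv}\omega-\omega\|_1\le|t|\,\varepsilon\sum_{j=0}^{N-1}(\varepsilon/q)^j+2\varepsilon^N .
\]
Since $\varepsilon/q\le2/3$, letting $N\to\infty$ bounds the left side by $3\varepsilon|t|$. Every $w$ has the form $tv$ with $\|v\|=h$, which proves the lemma.
\end{proof}

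\begin{lem}[From derivatives to the spectral constant]\label{lem:fisher}
Suppose that $Y\sim\omega$ has $\E\|Y\|<\infty$, and that $\|T_w\omega-\omega\|_1\le L\|w\|$ for all $w$. Then $\kappa\le23L\,\E\|Y\|$.
\end{lem}
\begin{proof}
Adding an independent $\cN(0,\delta I)$ vector to $Y$ preserves the hypothesis, and changes $\E\|Y\|$ by $o(1)$ as $\delta\to0$. We may therefore assume that $Y$ has a smooth positive density $f$ whose derivatives of all orders are bounded and integrable. By Fatou's lemma, $\|\partial_vf\|_1\le L$ for $v\in K$.

Let $F=f*f*f$. Fix $v\in K$, and denote $\partial_v$ by a prime. Placing the derivatives on different factors gives $\|F''\|_1\le L^2$ and $\|F'''\|_1\le L^3$. Define
\[
H(x)=\sup_{|t|\le1/L}|F''(x+tv)|\le|F''(x)|+\int_{-1/L}^{1/L}|F'''(x+tv)|\,dt .
\]
Then $\int H\le3L^2$. Since $F(x\pm tv)\ge0$, Taylor's formula gives
\[
|F'(x)|\le\frac{F(x)}t+\frac{tH(x)}2\qquad\text{for }0<t\le1/L .
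\]
At a point where $|F'|>2LF$, the choice $t=2F/|F'|$ gives $(F')^2/F\le2H$. At any other point, $(F')^2/F\le4L^2F$. Therefore
\[
4\|\partial_v\sqrt F\|_2^2=\int\frac{(F')^2}F\le10L^2 .
\]

Next, put $R=\E\|Y\|$, $r=6R$ and $\chi(x)=(1-\|x\|/r)_+$. The function $g=\chi\sqrt F$ is Lipschitz and vanishes outside $rK$. Since $\int\|x\|F\le3R$, Jensen's inequality gives $\|g\|_2\ge\int\chi F\ge1/2$. The product rule gives $\|\partial_vg\|_2\le\sqrt{10}L/2+1/r$ for all $v\in K$. Applying Proposition~\ref{prop:kappa}(i) to $\psi(x)=r^{d/2}g(rx)/\|g\|_2$, we obtain
\[
\kappa\le2r\Big(\frac{\sqrt{10}L}2+\frac1r\Big)=6\sqrt{10}\,LR+2 .
\]
Finally, choose $v$ with $\|v\|=1$, and choose $u$ with $\langle u,v\rangle=1$ and $|\langle u,x\rangle|\le\|x\|$ for all $x$. Applying \eqref{eq:fact} to $\langle u,Y\rangle$ gives $LR\ge1/2$. Hence $\kappa\le(6\sqrt{10}+4)LR\le23LR$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:norm}(b)}]
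The upper bound is part (a) with $k=\kappa$. For the lower bound, take a valid wrapper of finite error $R$, and let $\nu$ be given by Lemma~\ref{lem:additive}. Lemmas~\ref{lem:scales} and~\ref{lem:fisher} show that
\begin{equation}\label{eq:key}
\sup_{\|v\|\le h}\|T_v\nu-\nu\|_1\le\varepsilon\le\tfrac12\quad\Longrightarrow\quad R\ge\frac\kappa{276}\cdot\frac h\varepsilon .
\end{equation}
We apply this to three families of admissible pairs.

\emph{A mean shift.} For $\|v\|\le\tau$, the pair $(\delta_v,\delta_{-v})$ is admissible, because $\tau\le\sigma$. So \eqref{eq:key} applies with $h=2\tau$ and $\varepsilon=4\eta$. This gives
\begin{equation}\label{eq:lb1}
276R/\kappa\ge\tau/(2\eta),
\end{equation}
which also holds trivially when $\tau=0$.

\emph{A rare outlier.} Let $p=\eta/2$, $P=(1-p)\delta_v+p\,\delta_{-(1-p)v/p}$ and $Q=\delta_0$. Both measures have mean zero, and
\[
\E\|\theta\|^M\le\tfrac12(1+p^{1-M})\|v\|^M\le p^{1-M}\|v\|^M .
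\]
The pair is thus admissible for $\|v\|\le h=\sigma p^{1-1/M}$. Since $\|P-\delta_v\|_1\le2p=\eta$, we get $\|T_v\nu-\nu\|_1\le5\eta\le1/2$ for all such $v$. By \eqref{eq:key},
\begin{equation}\label{eq:lb2}
276R/\kappa\ge\sigma p^{-1/M}/10\ge\sigma\eta^{-1/M}/10 .
\end{equation}

\emph{A change of variance.} For $\|v\|\le\sigma$, the pair $P=(\delta_v+\delta_{-v})/2$, $Q=\delta_0$ is admissible. Writing $T=T_v$, this gives $\|(T-1)^2\nu\|_1\le8\eta$. The identity
\[
T^N-1=N(T-1)+\sum_{0\le i<j<N}T^i(T-1)^2
\]
then yields $\|(T-1)\nu\|_1\le2/N+4\eta(N-1)$. With $N=\lceil(2\eta)^{-1/2}\rceil$, the right side is at most $4\sqrt{2\eta}$. For $\eta\le1/128$ this is at most $1/2$, and \eqref{eq:key} gives
\begin{equation}\label{eq:lb3}
276R/\kappa\ge\sigma\eta^{-1/2}/(4\sqrt2).
\end{equation}

In all cases we now have $276R/\kappa\ge\sigma\eta^{-1/m}/114$. For $M\le2$ this follows from \eqref{eq:lb2}. For $M>2$ and $\eta\le1/128$ it follows from \eqref{eq:lb3}. For $M>2$ and $\eta>1/128$ it follows from \eqref{eq:lb2}, because $\eta^{-1/M}\ge1\ge\eta^{-1/2}/\sqrt{128}$. Together with \eqref{eq:lb1}, this proves the theorem with $c_0=1/(276\cdot116)$.
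\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cov}(a)}]
The formula for $\E|X|^2$ follows by summing the $\gamma_i^2$. For the privacy claim, work in the eigenbasis of $\Sigma$. Put $\xi_i=(\theta_i-\E\theta_i)/\gamma_i$, $\varepsilon_i=\lambda_i/\gamma_i^2$ and $\delta=\eta/12$. Then $\E\xi\xi^\top\preceq\operatorname{diag}(\varepsilon_i)$.

The definition of $\gamma_i$ gives $\varepsilon_i\le\eta^2$ and $\varepsilon_i/\ell_i\le\delta\sqrt{\lambda_i/\ell_i}/\Phi$. The sequence $\sqrt{\lambda_i/\ell_i}$ is nonincreasing with sum $\Phi$, so its $i$-th term is at most $\Phi/i$. Thus
\begin{equation}\label{eq:eps}
\varepsilon_i\le\eta^2,\qquad\sum_i\frac{\varepsilon_i}{\ell_i}\le\delta,\qquad\varepsilon_i\le\frac{\delta\ell_i}i .
\end{equation}

\emph{Truncation.} Let $G$ be the event that $\sum_i\xi_i^2/\ell_i\le1/4$. By Markov's inequality, $\P(G^c)\le4\delta$. Put $w=s\mathbf 1_G$, let $(\xi',w',G')$ be an independent copy of $(\xi,w,G)$, and set $Z=\langle\xi,\xi'\rangle$. The standard Gaussian density $\varphi$ satisfies $\int\varphi(y-a)\varphi(y-a')/\varphi(y)\,dy=e^{\langle a,a'\rangle}$. By Cauchy--Schwarz,
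\begin{equation}\label{eq:chi}
2\Adv(\theta+X)=\|\E[s\varphi(\cdot-\xi)]\|_1\le4\delta+\|\E[w\varphi(\cdot-\xi)]\|_1\le4\delta+\big(\E[ww'e^Z]\big)^{1/2}.
\end{equation}
Since $\E s=0$, we have $|\E w|\le4\delta$. For each unit vector $u$, we have $|\E[w\langle u,\xi\rangle]|\le(\E\langle u,\xi\rangle^2)^{1/2}\le\eta$, so $|\E[w\xi]|\le\eta$. Let $\rho(z)=e^z-1-z$ and $Z^*=|Z|\mathbf 1_{G\cap G'}$. As $0\le\rho(z)\le\rho(|z|)$,
\begin{equation}\label{eq:expand}
\E[ww'e^Z]=(\E w)^2+|\E[w\xi]|^2+\E[ww'\rho(Z)]\le16\delta^2+\eta^2+\E\rho(Z^*).
\end{equation}

\emph{The tail of the inner product.} Let $Z_k=\sum_{i>k}\xi_i\xi_i'$, which is zero for $k\ge d$. If $0\preceq A\preceq B$, then $\tr A^2\le\tr(AB)\le\tr B^2$. Applying this to the second moment matrix of $(\xi_i)_{i>k}$ gives $\E Z_k^2\le\sum_{i>k}\varepsilon_i^2$. The function $(1+\log x)/x$ decreases on $[1,\infty)$, so for $k\ge1$, \eqref{eq:eps} gives
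\[
\E Z_k^2\le\delta^2\int_k^\infty\frac{(1+\log x)^2}{x^2}\,dx=\delta^2\,\frac{\ell_k^2+2\ell_k+2}k .
\]
In the same way, $\E Z^2\le\varepsilon_1^2+5\delta^2\le6\delta^2$.

On $G$ we have $\sum_{i\le k}\xi_i^2\le\ell_k/4$. So on $G\cap G'$, Cauchy--Schwarz gives $|Z-Z_k|\le\ell_k/4$. For $j\ge0$, put $t_j=1+\ell_{2^j}/4=(5+j\log2)/4$. Using Chebyshev's inequality and $\ell_{2^j}\le1+j$, we get
\[
\P(Z^*>t_j)\le\P(|Z_{2^j}|>1)\le\delta^2(j^2+4j+5)\,2^{-j}.
\]
Now $\rho(z)\le z^2$ for $0\le z\le t_0=5/4$, and $\rho(z)\le e^{t_{j+1}}\le4.2\cdot2^{j/4}$ for $t_j<z\le t_{j+1}$. Since $2^{-3/4}<0.6$,
\[
\E\rho(Z^*)\le6\delta^2+4.2\,\delta^2\sum_{j\ge0}(j^2+4j+5)(0.6)^j=(6+4.2\cdot42.5)\,\delta^2\le185\,\delta^2 .
\]
Substituting into \eqref{eq:expand} and \eqref{eq:chi}, we conclude that
\[
2\Adv(\theta+X)\le4\delta+\sqrt{\eta^2+201\delta^2}=\frac{4+\sqrt{345}}{12}\,\eta<2\eta.\qedhere
\]
\end{proof}

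\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cov}(b)}]
The upper bound follows from part (a) and $\E|X|\le(\E|X|^2)^{1/2}$. For the lower bound, take a valid wrapper of finite error $R$. Let $X\sim\nu$, with $\nu$ given by Lemma~\ref{lem:additive}, so that $\E|X|\le R$. We again work in the eigenbasis.

\emph{The first term.} For $v=\sqrt{\lambda_i}e_i$, the pair $(\delta_v,\delta_{-v})$ is admissible. Testing on half-spaces shows that $X_i$ falls in any interval $(t,t+2\sqrt{\lambda_i}]$ with probability at most $2\eta$. Let $N=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$. Then $\P(|X_i|<N\sqrt{\lambda_i})\le2\eta N\le1/2$, so $\E|X_i|\ge\sqrt{\lambda_i}/(16\eta)$. By Jensen's inequality,
\begin{equation}\label{eq:first}
R\ge\Big(\sum_i(\E|X_i|)^2\Big)^{1/2}\ge\frac{\sqrt{\tr\Sigma}}{16\eta}.
\end{equation}

\emph{Dyadic blocks.} Let $I_j=\{2^j+1,\dots,2^{j+1}\}$ and $J=\{j\ge7:2^{j+1}\le d\}$. For $j\in J$, let $\Pi_j$ be the projection onto the coordinates in $I_j$, and put
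\[
\mu_j=\lambda_{2^{j+1}},\qquad\Psi_j=2^j\sqrt{\mu_j/j},\qquad\Psi=\sum_{j\in J}\Psi_j .
\]
The indices $i\le256$ contribute at most $16\sqrt{\tr\Sigma}$ to $\Phi$, by Cauchy--Schwarz. Every other index $i\le d$ lies in $I_{j+1}$ for some $j\in J$, and then $\lambda_i\le\mu_j$ and $\ell_i\ge j/2$. The indices in $I_{j+1}$ therefore contribute at most $2\sqrt2\,\Psi_j$. Hence
\begin{equation}\label{eq:blocks}
\Phi\le16\sqrt{\tr\Sigma}+3\Psi .
\end{equation}
We will show that $R\ge\Psi/(22\sqrt\eta)$. For this we may assume that $J$ is nonempty.

\emph{The attack.} Put $t_j=\sqrt{4j/2^j}$, which is at most $1/2$ for $j\ge7$. Given an orthonormal basis $(u_{jk})_{k\le2^j}$ of the range of each $\Pi_j$, define
\[
B=\big\{y:\ |\langle y,u_{jk}\rangle|>t_j|\Pi_jy|\text{ for some }j\in J\text{ and }k\le2^j\big\}.
\]
For a uniformly random unit vector $u\in\R^N$, a fixed unit vector $e$ and $0\le t<1$, the spherical cap bound states that $\P(|\langle u,e\rangle|>t)\le2e^{-Nt^2/2}$ \citep[Lemma~2.2]{ball}. So if the bases are chosen uniformly at random, each fixed $y$ lies in $B$ with probability at most $\sum_{j\ge7}2^{j+1}e^{-2j}<0.01$. By Fubini's theorem, we can fix bases for which $\P(X\in B)\le0.01$.

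\emph{The hard algorithm.} Put $p_j=\Psi_j/\Psi$ and $a_j=(2^j\mu_j/(4\eta p_j))^{1/2}$. Independently of $X$, let $V=\pm a_ju_{jk}$, where $j$ is chosen with probability $p_j$, and $k$ and the sign are uniform. Take
\[
P=(1-8\eta)\delta_0+8\eta\law(V),\qquad Q=\delta_0 .
\]
The output has mean zero and covariance $4\eta\sum_jp_ja_j^22^{-j}\Pi_j=\sum_j\mu_j\Pi_j\preceq\Sigma$, so the pair is admissible. Lemma~\ref{lem:additive} gives $8\eta\|\law(X+V)-\nu\|_1\le4\eta$. Consequently,
\begin{equation}\label{eq:detect}
\P(X+V\in B)\le\P(X\in B)+\tfrac14\le0.26 .
\end{equation}

On the other hand, suppose that $X\notin B$, that $V=\pm a_ju_{jk}$, and that $4t_j|\Pi_jX|<a_j$. Then
\[
|\langle X+V,u_{jk}\rangle|\ge a_j-t_j|\Pi_jX|>\tfrac12a_j+t_j|\Pi_jX|\ge t_j|\Pi_j(X+V)|,
\]
so $X+V\in B$. Note that $a_j^2/(16t_j^2)=p_j\Psi^2/(256\eta)$. Given $X$, the probability that the chosen block violates $4t_j|\Pi_jX|<a_j$ is therefore
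\[
\sum_{j\in J}p_j\,\mathbf 1\Big\{p_j\le\frac{256\eta|\Pi_jX|^2}{\Psi^2}\Big\}\le\min\Big\{1,\frac{256\eta|X|^2}{\Psi^2}\Big\}\le\frac{16\sqrt\eta\,|X|}\Psi .
\]
It follows that $\P(X+V\in B)\ge0.99-16\sqrt\eta\,R/\Psi$. Comparing with \eqref{eq:detect} gives $R\ge\Psi/(22\sqrt\eta)$.

Combining this with \eqref{eq:first} and \eqref{eq:blocks}, we obtain
\[
\frac{\sqrt{\tr\Sigma}}\eta+\frac\Phi{\sqrt\eta}\le\frac{17\sqrt{\tr\Sigma}}\eta+\frac{3\Psi}{\sqrt\eta}\le(272+66)R=338R.\qedhere
\]
\end{proof}

\end{document}
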